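# Forward Tree Search at Full Control Authority: Erosion, Branching, and Exact Exponents for Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage guarantees for forward tree search compare the tree with references that leave a margin $\varepsilon$ of control authority unused. The dispersive command sets behind these guarantees grow exponentially in $1/\varepsilon$, and saturated references are excluded. This paper determines the branching that a vanishing margin requires for integrator chains with box-constrained inputs, at any fixed tube width. For a chain of order $r$, horizon $K$ and smoothness bound $M$, the answer depends only on $\Lambda=\min\{K,\varepsilon^{-1/r},M^{1/(r-1)}\}$: the least branching factor of a covering tree is $\Theta(\Lambda^{\lfloor (r-1)^2/4\rfloor})$. These factors multiply over several chains. In particular, a tree of bounded branching can cover all admissible trajectories for all time exactly when every order is at most two. If the same commands must be offered at every depth, the scalar double integrator needs $2\log_2\log_2(4\Lambda)+O(1)$ of them. For window-wise Lipschitz costs and constraints, our trees can be pruned to a size polynomial in the horizon while keeping a cost guarantee against uneroded controls that satisfy the constraints with a margin. For nonlinear flat systems with a Lipschitz input map, at fixed tube width and smoothness bound, we give an upper bound polynomial in $1/\varepsilon$.

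## 1 Introduction

This paper concerns the number of commands that a propagation-based planner needs in order to follow trajectories that use all, or nearly all, of the available control authority. Such trajectories are typical of minimum-time problems, whose solutions often hold an input at its limit over long intervals.

Deshpande and How (2026) prove that a forward tree of dispersive commands covers the smooth trajectories of a differentially flat system, uniformly in the horizon. Their references must be *eroded*: the input stays a distance $\varepsilon$ from its limits, and the tree spends the spare authority on correcting its own errors. The dispersion must be $O(\varepsilon)$, so the command set is exponentially large in $1/\varepsilon$ even when a wide tube would be acceptable. In their double-integrator experiment the error against a saturated reference grows with depth, but their lattice omits the extreme input values. This leaves open whether erosion is needed by every tree or only by that construction.

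The difficulty is that a saturated reference forgives errors of only one sign. A path that is ahead can wait, but a path that is behind cannot catch up. We quantify this effect for integrator chains with box-constrained inputs, and find that the answer changes qualitatively between velocity, acceleration and jerk control.

The contributions, all at a fixed tube width, are as follows.

- **Exact branching exponent.** For box-constrained integrator chains, we determine the least branching factor of a covering tree up to constants, jointly in the horizon, the erosion and the smoothness bound. The exponents for orders $1,2,3,4,5,6$ are $0,0,1,2,4,6$. The lower bound allows arbitrary measurable commands, chosen separately at every node.
- **A doubly logarithmic law.** For the scalar double integrator, we determine the least size of a fixed command set up to an additive constant. This size is unbounded, although a depth-dependent schedule achieves bounded branching.
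- **Consequences for search.** For the same chains, we obtain a pruned tree with a cost guarantee against uneroded controls. We also show that branching $O(\varepsilon^{-n})$ suffices for the nonlinear flat systems of Deshpande and How, where $n$ is the dimension of the flat state and the smoothness bound is fixed.

Section 2 discusses earlier work. Sections 3 and 4 collect classical tools and state the problem. Section 5 develops the results, and Section 6 records their limits. The proofs appear in the Appendix.

## 2 Related Work

Table 1 places our bounds beside the closest known guarantees.

**Table 1.** Coverage of $z^{(r)}=u$, $|u|\le1$, at a fixed tube width.

| Source | Order | Erosion | Commands per node |
|---|---|---|---|
| Sum-up rounding (Sager et al., 2012) | $r=1$ | $\varepsilon\ge0$ | $O(1)$ |
| Deshpande and How (2026) | any | $\varepsilon>0$ | $\exp O(M/\varepsilon)$ |
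| This work, depth-dependent sets | $r=2$ | $\varepsilon\ge0$ | $O(1)$ |
| This work, one fixed set | $r=2$ | $\varepsilon\ge0$ | $2\log_2\log_2(4\Lambda)+O(1)$, optimal |
| This work, either model | $r\ge3$ | $\varepsilon\ge0$ | $\Theta(\Lambda^{\lfloor(r-1)^2/4\rfloor})$, optimal |

### 2.1 Tracking with Reserved Authority

Donald et al. (1993) track a slowed copy of a double-integrator trajectory by a lattice path, and the slowing frees part of the acceleration range. Adimoolam (2014) trims the input set to construct symbolic models of possibly unstable linear systems. Deshpande and How (2026) use erosion for flat systems, and Deshpande et al. (2026) carry the eroded classes over to multi-robot planning. The packing bound of the former paper concerns the cost of a narrow tube. We fix the tube and study the cost of a small margin. Botros and Smith (2019) minimize the number of motion primitives that span a prescribed lattice, whereas our references range over a continuum of controls.

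### 2.2 Rounding and Quantization

Sum-up rounding keeps the first integral of the control error small without a margin (Sager et al., 2012). Keeping several iterated sums bounded is the stability problem of higher-order sigma-delta quantization. The one-bit schemes of Yılmaz (2002) and Daubechies and DeVore (2003) require amplitudes bounded away from full scale. Joy et al. (2026) improve the dependence of the filter length on that margin for second-order schemes with sufficiently oversampled bandlimited inputs. These works fix the alphabet. We fix the error and minimize the alphabet, and our paths may depend on the whole reference.

The repeatedly squared scales in our second-order construction resemble the pricing search of Kleinberg and Leighton (2003), where asymmetric errors also produce a double logarithm.

### 2.3 Moment Problems

The moments of bounded functions are the subject of the Markov moment problem (Krein and Nudelman, 1977). Korobov and Sklyar (1987) applied it to time-optimal control of integrator chains. Our steering and rigidity lemmas are quantitative forms of its duality and interpolation arguments. We are not aware of earlier matching bounds on the number of commands as the margin vanishes.

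## 3 Preliminaries

A scalar *control* is a measurable function with values in $[-1,1]$. The intervals $W_k=[k,k+1]$ are *windows*. Functions are extended by zero outside their domains. We write

$$I^jf(t)=\int_0^t\frac{(t-\tau)^{j-1}}{(j-1)!}f(\tau)\,d\tau,\qquad \mu_j^k(f)=\int(t-k)^jf(t)\,dt,$$

with $I=I^1$, $\mu_j=\mu_j^0$ and $\mu_{<s}=(\mu_0,\dots,\mu_{s-1})$. Vectors carry the maximum norm. If $f$ is supported in a compact interval of $[0,\infty)$ and $\mu_{<r}(f)=0$, then $I^rf$ is supported in the same interval.

For a compact interval $J$, let

$$\mathcal P_s(J)=\Big\{\pm\prod_{i=1}^s(t-t_i):\ t_1,\dots,t_s\in J\Big\}.$$

The next two lemmas are classical. Short proofs are included in Appendix A.1.

**Lemma 3.1 (Principal representations; Krein and Nudelman, 1977).** *For a control $u$ on $J$, an integer $s\ge0$ and a sign $\sigma$, there is $q\in\mathcal P_s(J)$ with leading coefficient $\sigma$ such that $\operatorname{sgn}q$ and $u$ have the same moments of order less than $s$ on $J$.*

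For $1/h\in\mathbb N$, let $\mathcal G_h$ be the set of $\pm1$-valued functions on $[0,1]$ that are constant on each cell of the grid $h\mathbb Z$.

**Lemma 3.2 (One-sided sum-up rounding; cf. Sager et al., 2012).** *For a control $u$ on $[0,K]$, $K\in\mathbb N$, and a sign $\sigma$, some concatenation $a$ of members of $\mathcal G_h$ satisfies $|I(a-u)|\le4h$ on $[0,K]$ and $0\le\sigma I(a-u)(K)<2h$.*

**Theorem 3.3 (Kolmogorov, 1949).** *For $F\in W^{r,\infty}(\mathbb R)$ and $1\le j\le r$,*
$$\|F^{(r-j)}\|_\infty\le C(r)\,\|F\|_\infty^{j/r}\,\|F^{(r)}\|_\infty^{1-j/r}.$$

## 4 Problem Formulation

Consider the integrator chains of orders $R=(r_1,\dots,r_d)$,

$$z_i^{(r_i)}=u_i,\qquad |u_i|\le1,\qquad i=1,\dots,d,\tag{1}$$

started from the zero state. The state consists of the derivatives $z_i^{(j)}$ with $0\le j<r_i$, and has dimension $|R|=\sum_ir_i$. Following Deshpande and How (2026), we compare trajectories by their largest state deviation,

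$$\operatorname{dist}(u,v)=\max_i\ \max_{1\le j\le r_i}\ \sup_{[0,K]}|I^j(u_i-v_i)|.$$

**Definition 4.1 (References).** Let $K\in\mathbb N$, $\varepsilon\in[0,\frac12]$ and $M\in[1,\infty]$. A *reference* is a control on $[0,K]$ with $|u_i|\le1-\varepsilon$ and $|z_i^{(j)}|\le M$ for all $i$ and $1\le j\le r_i$.

This is their $\varepsilon$-eroded, $M$-smooth class, with the values $\varepsilon=0$ and $M=\infty$ admitted.

**Definition 4.2 (Covering trees).** A *command* is a measurable map $[0,1]\to[-1,1]^d$. A *command tree* is a set of finite command sequences closed under taking prefixes. Its *branching factor* is the supremum of the number of children of a node. The tree *covers at width $E$* if every reference is within distance $E$ of the concatenation of some length-$K$ sequence in the tree.

Let $B$ be the least branching factor of a covering tree. Let $N$ be the least size of a command set $\mathcal A$ such that the tree of all sequences from $\mathcal A$ covers. Clearly $B\le N$. The quantity $B$ permits commands that depend on the state, the depth or the entire history.

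Finally, put

$$\Lambda_r=\min\{K,\ \varepsilon^{-1/r},\ M^{1/(r-1)}\},\qquad \alpha_r=\max_{s\in\{0,\dots,r-1\}}s(r-1-s)=\Big\lfloor\frac{(r-1)^2}{4}\Big\rfloor,$$

where the last entry of the minimum is omitted for $r=1$.

## 5 Coverage at Vanishing Erosion

### 5.1 Overview of Results

Up to constants, $\Lambda_r$ is the longest time for which a reference can remain effectively saturated. Suppose a reference switches $s$ times within one window and then saturates for this long. Any path that follows it must reproduce $s$ moments of that window to accuracy $O(\Lambda_r^{-(r-1-s)})$. This takes on the order of $\Lambda_r^{s(r-1-s)}$ commands, and the worst $s$ gives the exponent $\alpha_r$.

The main task is to show that no other reference is harder, although rounding errors could accumulate over many windows. Section 5.2 measures the authority that a reference leaves available even when it is bang-bang. This lets us cut time into blocks, each of which needs only boundedly many switches and can absorb a small error. Section 5.3 rounds one window to a command, with an error that a later block can cancel. Section 5.4 states the resulting laws, and Sections 5.5 and 5.6 treat pruning and nonlinear systems.

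### 5.2 The Slack of a Reference

In this subsection and the next, controls are scalar.

**Definition 5.1 (Slack).** For a control $u$ on $J$ and a polynomial $p$, put

$$S_J(u,p)=\int_J(|p|-pu)=\int_J|p|\,|\operatorname{sgn}p-u|,\qquad \kappa_s(u;J)=\min_{p\in\mathcal P_s(J)}S_J(u,p).$$

Thus $S_J(u,p)$ is the maximum of $\int_Jp(v-u)$ over controls $v$. The slack $\kappa_s$ depends on $u$ only through its moments of order at most $s$. Large slack allows these moments to be moved, while small slack means that they nearly determine the trajectory.

**Lemma 5.2 (Steering).** *Let $J\subseteq[k,k+L]$, and suppose $|y_j|\le4^{-s}\kappa_s(u;J)L^{j-s}$ for $0\le j\le s$. Then some control $v$ on $J$ has $\mu_j^k(v-u)=y_j$ for $0\le j\le s$.*

**Lemma 5.3 (Rigidity).** *Let $u,v$ be controls on $J\subseteq[k,k+L]$. Suppose $\kappa_s(u;J)\le\delta$ and $|\mu_j^k(v-u)|\le\delta L^{j-s}$ for $0\le j\le s$. Then, for $g\in W^{s,\infty}(J)$,*

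$$\Big|\int_Jg\,(v-u)\Big|\le C(s)\,\delta\max_{0\le j\le s}L^{j-s}\|g^{(j)}\|_{L^\infty(J)}.$$

*In particular, if $s=r-1$, then $|I^r(v-u)|\le C(r)\delta$ on $[k,k+L]$.*

The parameters $K$, $\varepsilon$ and $M$ enter the upper bounds only through the following lemma.

**Lemma 5.4 (Duration of saturation).** *Let $r\ge2$, and extend a reference $u$ by zero to $[0,\infty)$. If $\kappa_{r-1}(u;J)\le1$, then $|J|\le C(r)\Lambda_r$.*

### 5.3 Rounding One Window

The next proposition replaces an arbitrary control on $W_k$ by a command. It compensates in the saturated windows that follow, and it may pass a remainder to the window $W_{k'}$ that will be rounded next.

**Proposition 5.5 (Local rounding).** *Let $r\ge2$, $\eta\in(0,1]$ and $L\ge4$. There are command sets $\mathcal A_0,\mathcal A_1,\dots$ with the following property.*

*Let $0\le k<k'\le k+L-1$ be integers and let $v$ be a control on $[k,k'+1]$. Suppose that $k'=k+1$, or that $v$ is a constant $\pm1$ on $[k+1,k'+1]$. Then there is $e$ supported in $[k,k'+1]$ such that $v+e$ is a control, its restriction to $W_l$ is a translate of a member of $\mathcal A_l$ for $k\le l<k'$, and*

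$$|\mu_j^k(e)|\le C(r)\,\eta L^{j-r+1}\quad(0\le j<r),\qquad |I^re|\le C(r)\,\eta\quad\text{on }[k,k+L].\tag{2}$$

*The sets can be chosen as follows.*

*(i) For $r\ge3$, all $\mathcal A_l$ equal one set of at most $C(r,\eta)L^{\alpha_r}$ commands.*

*(ii) For $r=2$, put $h=1/\lceil4/\eta\rceil$, $n=\lceil\log_2\log_2L\rceil$ and $m_i=\eta\,2^{-2^i-2i}$. For $l\ge1$, let $2^{\iota(l)-1}$ be the largest power of two dividing $l$. Then*
$$\mathcal A_l=\mathcal G_h\cup\{\pm(1-m_{\iota(l)})\}$$
*when $l\ge1$ and $\iota(l)\le n$, and $\mathcal A_l=\mathcal G_h$ otherwise.*

In case (ii), each depth adds at most one pair of nearly saturated constant commands to a fixed grid set.

### 5.4 The Necessary and Sufficient Branching

The implied constants in this subsection depend only on $R$ and $E$.

**Theorem 5.6 (Branching law).** *For system (1), every $E>0$, and all $K,\varepsilon,M$ as in Definition 4.1,*

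$$B=\Theta\Big(\prod_{i=1}^d\Lambda_{r_i}^{\alpha_{r_i}}\Big).$$

*The upper bound is attained by command sets that depend only on the depth. The lower bound holds already for the number of children of the root.*

**Theorem 5.7 (Fixed command sets).** *In the same setting, $N=O(B\log_2\log_2(4\Lambda_2))$. Moreover:*

*(i) If no $r_i$ equals $2$, then $N=\Theta(B)$.*

*(ii) If $\max_ir_i=2$, then $N=\Theta(\log_2\log_2(4\Lambda_2))$.*

*(iii) If $d=1$ and $r_1=2$, then $N=2\log_2\log_2(4\Lambda_2)+O(1)$.*

For fixed finite $M$, both $B$ and $N$ are therefore bounded uniformly in $K$ and $\varepsilon$. On these systems, the smoothness assumption of Deshpande and How already makes erosion unnecessary. When both restrictions are dropped, there are three regimes.

**Corollary 5.8 (Coverage for all time).** *Fix $E>0$, and require every admissible trajectory of (1) on $[0,\infty)$ to stay within $E$ of some infinite path of a command tree. A finite command set achieves this if and only if $\max_ir_i=1$. A tree of bounded branching achieves it if and only if $\max_ir_i\le2$. If $\max_ir_i\ge3$, the root must have infinitely many children.*

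**Example 5.9.** For box-constrained jerk control in three dimensions, $R=(3,3,3)$, covering all admissible trajectories takes branching $\Theta(K^3)$. With erosion $\varepsilon$, the worst case over $K$ and $M$ is $\Theta(\varepsilon^{-1})$. For box-constrained chains with the flat orders of a quadrotor, $R=(4,4,4,2)$, the corresponding values are $\Theta(K^6)$ and $\Theta(\varepsilon^{-3/2})$.

### 5.5 Pruning and Uneroded Optimality

We use aggregated costs and window constraints as in Deshpande and How (2026). The cost of a state curve $x$ is $\Sigma_K$, where $\Sigma_0$ is given and $\Sigma_{k+1}=\varrho_k(\Sigma_k,x|_{W_k})$. Each $\varrho_k$ is nondecreasing and $1$-Lipschitz in its first argument, and $L_0$-Lipschitz in its second for the supremum norm. The constraints are $g_k(x|_{W_k})\ge0$, with each $g_k$ being $L_g$-Lipschitz.

Their pruning procedure discards the children that violate a constraint. At each depth it then keeps one node of least $\Sigma$ in every occupied cell of a cubic grid in the state space.

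**Corollary 5.10 (Uneroded optimality).** *For system (1), let $\Sigma^*$ be the infimum of the cost over all controls with values in $[-1,1]^d$ that satisfy $g_k\ge2L_gE$ for every $k$. Assume that such a control exists. Grow the tree with the command sets of Theorem 5.6 for $\varepsilon=0$ and $M=\infty$, and prune with cells of side $E/(3K^{\bar r})$, where $\bar r=\max_ir_i$. The pruned tree has at most $(6K^{2\bar r}/E+2)^{|R|}$ nodes per depth, and it contains a feasible path of cost at most $\Sigma^*+2KL_0E$.*

### 5.6 Nonlinear Flat Systems

For general flat systems we do not obtain the exact exponent. A small change to the argument of Deshpande and How does remove the exponential dependence on $1/\varepsilon$, because only the endpoint of a command needs accuracy $O(\varepsilon)$.

Adopt their standing assumptions. The system is flat with indices $R$, its state and flat jet determine one another, its input set is compact, and its input map is $L_\Psi$-Lipschitz on the $2M$-smooth envelope. Distances are measured between jets. Let $0<\varepsilon\le L_\Psi M$ and $M'=M+\varepsilon/(2L_\Psi)$. We use two of their results.

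- *Margin correction.* There is $C_1=C_1(R)\ge1$ with the following property. If a state is within $\rho\le\varepsilon/(2L_\Psi C_1)$ of an $\varepsilon$-eroded, $M$-smooth reference at time $k$, then some admissible $M'$-smooth trajectory from that state stays within $C_1\rho$ of the reference on $W_k$ and meets it at time $k+1$.
- *Local entropy.* For $0<\delta\le M'$, the admissible $M'$-smooth trajectories from a given state over one window are covered by at most $\exp(c_\star dM'/\delta)$ balls of radius $\delta$, where $c_\star$ is an absolute constant.

**Proposition 5.11 (Polynomial branching).** *Under these assumptions, let $0<E\le M<\infty$ and $\rho=\min\{\varepsilon/L_\Psi,E\}/(2C_1)$. A tree with state-dependent commands and branching factor at most*
$$\exp(4c_\star dM'/E)\,(2M'/\rho+2)^{|R|}$$
*covers the $\varepsilon$-eroded, $M$-smooth references at width $E$ for every horizon. At fixed $E$ and $M$, this bound is $O(\varepsilon^{-|R|})$.*

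## 6 Conclusion

For box-constrained integrator chains, erosion, a smoothness bound and a finite horizon serve the same purpose in coverage: each limits the duration of saturation. The branching factor is governed by that duration alone, with exponent $\lfloor(r-1)^2/4\rfloor$. Acceleration control is the borderline case. There a fixed command set must grow doubly logarithmically, while a depth-dependent set need not grow at all.

The results hold at a fixed tube width. The constants in the upper bounds grow at least exponentially in $1/E$, as the packing bound of Deshpande and How requires. We have not optimized them, and we make no claim about practical running times. The exact exponents for curved input sets and for nonlinear flat systems remain open.

## Appendix A: Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the order.

We use two elementary facts. First, replacing each complex root of a nonzero real polynomial by the nearest point of $J$ preserves the sign of the polynomial almost everywhere on $J$. Indeed, a conjugate pair becomes a double root, and an exterior real root becomes an endpoint. Second, if $p,p'\in\mathcal P_s(J)$ have the same leading coefficient and roots $t_i,t_i'$, then

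$$\|\operatorname{sgn}p-\operatorname{sgn}p'\|_{L^1(J)}\le2\sum_i|t_i-t_i'|.\tag{3}$$

### A.1 Proofs of Lemmas 3.1 and 3.2 (Classical Tools)

For Lemma 3.1, suppose first that $|u|\le1-\delta$ with $\delta>0$. Then $S_J(u,q)\ge\delta\int_J|q|$, so $S_J(u,\cdot)$ has a minimizer $q$ among the polynomials of degree $s$ with leading coefficient $\sigma$. Since $q\ne0$ almost everywhere, differentiation in the lower coefficients gives $\int_Jt^j(\operatorname{sgn}q-u)=0$ for $j<s$. Now move the roots into $J$. For general $u$, apply this to $(1-\delta)u$, let $\delta\to0$ along a sequence on which the roots converge, and use (3).

For Lemma 3.2, we may take $\sigma=1$ by symmetry. Let $Q=I(1-u)/(2h)$. Across each grid cell, $\lfloor Q\rfloor$ increases by $0$ or $1$. Set $a=1$ on the cell in the first case and $a=-1$ in the second. At grid points, $I(a-u)=2h(Q-\lfloor Q\rfloor)\in[0,2h)$. Within a cell this quantity changes by at most $2h$. ∎

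### A.2 Proof of Lemma 5.2 (Steering)

The attainable vectors $(\mu_j^k(v-u))_{j\le s}$ form a compact convex set. Its support function in the direction $(q_j)$ is $S_J(u,q)$, where $q=\sum_jq_j(t-k)^j$. It therefore suffices to show that $\sum_jq_jy_j\le S_J(u,q)$ for every $q\ne0$.

Write $q=\gamma\prod_{i=1}^n(t-\zeta_i)$ with $n\le s$, and put $P=|\gamma|\prod_i(L+|\zeta_i-k|)$. Then $\sum_j|q_j|L^j\le P$. If $\zeta'$ is the point of $J$ nearest to $\zeta$, then

$$|t-\zeta|\ge\frac{L+|\zeta-k|}{4L}\,|t-\zeta'|\qquad(t\in J).$$

For $|\zeta-k|\le3L$, this follows from $|t-\zeta|\ge|t-\zeta'|$. Otherwise it follows from $|t-\zeta|\ge(L+|\zeta-k|)/2$ and $|t-\zeta'|\le L$.

Choose the sign of $p=\pm(t-\min J)^{s-n}\prod_i(t-\zeta_i')\in\mathcal P_s(J)$ so that $\operatorname{sgn}p=\operatorname{sgn}q$ almost everywhere on $J$. Then $|q|\ge P(4L)^{-s}|p|$ on $J$, and hence

$$S_J(u,q)\ge P(4L)^{-s}\kappa_s(u;J)\ge\sum_j|q_j||y_j|.\qquad∎$$

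### A.3 Proof of Lemma 5.3 (Rigidity)

Let $p$ attain $\kappa_s(u;J)$, with roots $t_1,\dots,t_s$. Put $\omega_j=\prod_{i\le j}(t-t_i)$. Expanding about $k$ gives $|\int_J\omega_j(v-u)|\le2^j\delta L^{j-s}$ for $j\le s$. Consequently,

$$\int_J|p||v-u|\le S_J(u,p)+S_J(v,p)=2S_J(u,p)-\int_Jp(v-u)\le(2+2^s)\delta.$$

For almost every $t\in J$, Newton's interpolation formula reads

$$g(t)=\sum_{j<s}g[t_1,\dots,t_{j+1}]\,\omega_j(t)+g[t_1,\dots,t_s,t]\,\omega_s(t).$$

Each divided difference of order $j$, with repeated nodes allowed, is bounded by $\|g^{(j)}\|_\infty$. Integrating against $v-u$ proves the first claim. For the second, take $g(t)=(x-t)_+^{r-1}/(r-1)!$ with $x\in[k,k+L]$, so that $\|g^{(j)}\|_{L^\infty(J)}\le L^{r-1-j}$. ∎

### A.4 Proof of Lemma 5.4 (Duration of Saturation)

Let $p$ attain the slack. By scaling and equivalence of norms on polynomials, every interval $J'$ of length $\ell$ satisfies

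$$\int_{J'}|p|\ge c\,\ell\sup_{J'}|p|\ge c'\ell^r.$$

The integrand $|p|-pu$ is nonnegative, and it equals $|p|$ beyond $K$. So the part of $J$ beyond $K$ has length at most $C$.

Now let $J'=J\cap[0,K]$ have length $\ell>0$. Clearly $\ell\le K$. Erosion gives $1\ge\varepsilon\int_{J'}|p|\ge c'\varepsilon\ell^r$.

If $M<\infty$, let $0\le\chi\le1$ be a fixed smooth bump, rescaled to have support inside $J'$ and to equal one on its middle half. Integrate by parts $r-1$ times and use $|\dot z|\le M$. This gives

$$1\ge\int\chi|p|-\int\chi p\,z^{(r)}\ge\ell\sup_{J'}|p|\,\big(c-CM\ell^{1-r}\big).$$

Either $\ell\le CM^{1/(r-1)}$, or the bracket is at least $c/2$ and then $\ell\le C$. Since $\Lambda_r\ge1$, these estimates give $|J|\le C\Lambda_r$. ∎

### A.5 Proof of Proposition 5.5 (Local Rounding)

#### Order two

Choose a sign $\sigma$ with $\sigma\int_{W_{k'}}v\ge0$. If $k'>k+1$, then $v=\sigma$ on $[k+1,k'+1]$. Call $\sigma Ie(t)$ the *lead* at time $t$. We define $e$ in three steps.

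1. On $W_k$, replace $v$ by the command of Lemma 3.2. Then $|Ie|\le\eta$ on $W_k$, and the lead at time $k+1$ lies in $[0,m_0)$, where $m_0=\eta/2$.
2. On $W_l$ with $k<l<k'$, use $\sigma(1-m_{\iota(l)})$ if $\iota(l)\le n$ and the lead at time $l$ is at least $m_{\iota(l)}$. Otherwise use $\sigma$.
3. Let $\rho$ be the lead at time $k'$, and put $\lambda=\rho/\int_{W_{k'}}(1+\sigma v)\in[0,1]$. On $W_{k'}$, replace $v$ by the control $(1-\lambda)v-\lambda\sigma$.

After time $k+1$ the lead is nonincreasing, and it equals zero at time $k'+1$. In particular, $\mu_0^k(e)=0$.

For $1\le i\le n$, the windows of step 2 that begin with a lead in $[m_i,m_{i-1})$ are consecutive. Any $2^i$ consecutive windows include one with $\iota(l)=i$, which lowers such a lead by $m_i$. So there are at most $2^{i+1}m_{i-1}/m_i$ of these windows. Their contribution to $\int|Ie|$ is at most

$$2^{i+1}m_{i-1}^2/m_i=2^{5-i}\eta.$$

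The windows that begin with a lead below $m_n$ contribute at most $Lm_n\le\eta$. The windows $W_k$ and $W_{k'}$ contribute at most $\eta$ each. Hence $\int|Ie|\le35\eta$. This bounds both $|I^2e|$ and $|\mu_1^k(e)|=|\int Ie|$, which proves (2).

#### Order at least three

Translate so that $k=0$, and put $\tau_j=\eta L^{j-r+1}$ for $0\le j<r$. The first of two lemmas supplies the command on $W_0$.

**Lemma A.1 (Moment nets).** *Fix $\beta\in(0,1]$. There are a set $\mathcal A'$ of at most $C(r,\eta,\beta)L^{\alpha_r}$ commands and a set $\Pi\subset(0,\eta]$ of at most $C\log L$ numbers with the following property. For every control $u$ on $[0,1]$, there are $s\in\{0,\dots,r\}$ and $\pi\in\Pi$ such that, for every $y\in\mathbb R^s$ with $|y|\le4^{-r}\pi$, some $a\in\mathcal A'$ satisfies*

$$|\mu_{<s}(a-u)-y|\le\beta\pi,\qquad |I^r(a-u)|\le C\eta\ \text{ on }[0,1].$$

*If $s<r$, then in addition $\pi\le\tau_s$ and $|\mu_j(a-u)|\le C\tau_s$ for $s\le j<r$.*

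*Proof.* Write $\kappa_j=\kappa_j(u;[0,1])$. Let $s$ be the least index below $r$ with $\kappa_s\le\tau_s$, and let $s=r$ if there is none.

*The case $s=r$.* Take $\pi=\eta^2$. Since $\kappa_{r-1}>\eta$, Lemma 5.2 on the unit interval gives a control $v$ with $\mu_{<r}(v-u)=y/\eta$. The control $w=u+\eta(v-u)$ satisfies $\mu_{<r}(w-u)=y$ and $|w-u|\le2\eta$. Include in $\mathcal A'$ the set $\mathcal G_h$ with $1/h=\lceil8/(\beta\eta^2)\rceil$. Lemma 3.2 gives $a\in\mathcal G_h$ with $|I(a-w)|\le\beta\pi/2$. Integration by parts yields $|\mu_j(a-w)|\le\beta\pi$ for all $j$, and $|I^r(a-u)|\le3\eta$ on $[0,1]$.

*Construction for $s<r$.* If $s=0$, take $\pi=\tau_0$. Otherwise let $\pi$ be the largest of $\tau_s,\tau_s/2,\tau_s/4,\dots$ that does not exceed $\kappa_{s-1}$. Since $\kappa_{s-1}>\tau_{s-1}$, we have $\pi>\tau_{s-1}/2$. Thus only $C\log L$ values of $\pi$ occur.

Let $Z_{s,\pi}\subset\mathbb R^s$ consist of all vectors $\mu_{<s}(u)+y$, where $u$ has the parameters $(s,\pi)$ and $|y|\le4^{-r}\pi$. For $s=0$ this is a single point. For $s\ge1$, Lemma 5.2 at order $s-1$ shows that each of these vectors is the moment vector of a control. Choose a maximal $\beta\pi$-separated subset of $Z_{s,\pi}$. For each of its points, put into $\mathcal A'$ two principal representations of degree $s$, one with each leading sign.

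*Accuracy.* Given $u$ and $y$, let $p$ attain $\kappa_s$, with leading coefficient $\sigma$. Take a chosen point within $\beta\pi$ of $\mu_{<s}(u)+y$, and let $a=\operatorname{sgn}q$ be its representation with leading coefficient $\sigma$. Then $|\mu_{<s}(a-u)|\le2\pi$, and

$$\int_0^1q(a-u)\ge0,\qquad \int_0^1p(a-u)\le\kappa_s\le\tau_s.$$

Both integrals differ from $\sigma\mu_s(a-u)$ by at most $C\pi$. Hence $|\mu_s(a-u)|\le C\tau_s$. Apply Lemma 5.3 on the unit interval with $\delta=C\tau_s$, first to $g=t^j$ and then to $g=(x-t)_+^{r-1}/(r-1)!$. This gives the remaining estimates.

*Cardinality.* For $\pi=\tau_s$, the separated set has at most $C(r,\beta)\tau_s^{-s}$ points.

For $\pi<\tau_s$, we have $s\ge1$ and $\kappa_{s-1}<2\pi$. Let $p$ now attain $\kappa_{s-1}$, with leading coefficient $\sigma$. Let $w=\operatorname{sgn}q$ be a principal representation of $u$ of degree $s-1$ with the same leading coefficient. Since $\mu_{<s-1}(w-u)=0$,

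$$0\le\int_0^1q(w-u)=\sigma\mu_{s-1}(w-u)=\int_0^1p(w-u)<2\pi.$$

By (3), $Z_{s,\pi}$ therefore lies within $3\pi$ of the union of two $C$-Lipschitz images of $[0,1]^{s-1}$. So its separated subset has at most $C(r,\beta)\pi^{1-s}$ points. The sum over the dyadic values $\pi>\tau_{s-1}/2$ is at most $C(r,\beta)\tau_{s-1}^{-(s-1)}$ for $s\ge2$, and at most $C(r,\beta)\log L$ for $s=1$.

Finally, $\tau_s^{-s}=\eta^{-s}L^{s(r-1-s)}\le\eta^{-s}L^{\alpha_r}$, and $\alpha_r\ge1$. The count follows. ∎

The second lemma cancels the residual error in later windows. A saturated window can be changed in only one direction, so the errors that can be cancelled fill a ball whose center $y$ need not be zero. This is the reason for the shift $y$ in Lemma A.1.

**Lemma A.2 (Compensation).** *Let $D=2r^2$. There is $\beta=\beta(r)\in(0,1]$ such that, for every $\pi\in(0,\eta]$, some set $\mathcal A''_\pi$ of at most $C\sqrt L$ constant commands has the following property. Given $v$ and $k'$ as in Proposition 5.5, there is $y\in\mathbb R^r$ with $|y|\le4^{-r}\pi$ such that every $x\in\mathbb R^r$ with $|x|\le\beta\pi$ admits a function $f$ satisfying:*

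- *$f$ is supported in $[1,\min\{k',D\}+1]$, and $|f|\le2\pi$;*
- *$v+f$ is a control whose restriction to $W_l$ lies in $\mathcal A''_\pi$ for $1\le l<k'$;*
- *$|\mu_{<r}(f)+y+x|\le\tau_0$.*

*Proof.* Put $\lambda=(4D+4)^{-r}$, and include the constants $\pm1$ in $\mathcal A''_\pi$. In both cases below, $y$ is the moment vector of a function bounded by $\lambda\pi$ and supported in $[1,D+1]$. Hence $|y|\le4^{-r}\pi$.

*The case $k'\le D$.* Set $y=\lambda\pi\,\mu_{<r}(v1_{W_{k'}})$. Let $w$ be the polynomial of degree less than $r$ on $W_{k'}$ with $\lambda\pi\,\mu_{<r}(w)=-x$. If $\beta(r)$ is small enough, then $|w|\le1$. Take $f=\lambda\pi(w-v)1_{W_{k'}}$. On $W_{k'}$, the function $v+f$ is a convex combination of controls, and $\mu_{<r}(f)=-x-y$.

*The case $k'>D$.* Now $v$ equals a sign $\sigma$ on $[1,k'+1]$. Divide $[1,D+1]$ into groups $G_1,\dots,G_{2r}$ of $r$ consecutive windows.

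On the functions supported in $G_i$ that are constant on each window, $\mu_{<r}$ is an isomorphism onto $\mathbb R^r$. Indeed, a polynomial of degree less than $r$ with zero integral on $r$ windows has $r$ distinct zeros, and so vanishes. Let $C_0=C_0(r)\ge1$ bound the norms of these maps and their inverses, and require $\beta\le\lambda/C_0$. Put

$$\nu_i=\lambda\pi L^{-(i-1)/2},\qquad y=\sigma\sum_{i=1}^{2r}\nu_i\,\mu_{<r}(1_{G_i}),\qquad x_1=x.$$

Suppose $|x_i|\le\nu_i/C_0$, as holds for $i=1$. Some window-wise constant function on $G_i$, bounded by $\nu_i$, has moment vector $-x_i$. Round its values toward zero to multiples of $\nu_{i+1}/C_0^2$, and call the result $\xi_i$. Then $x_{i+1}=x_i+\mu_{<r}(\xi_i)$ satisfies $|x_{i+1}|\le\nu_{i+1}/C_0$.

Set $f=\xi_i-\sigma\nu_i$ on $G_i$. The values $\sigma(1-\nu_i)+\xi_i$ of $v+f$ lie in $[-1,1]$. They belong to a set of at most $C\sqrt L$ numbers that does not depend on $v$ or $x$, and we include this set in $\mathcal A''_\pi$. Finally,

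$$|\mu_{<r}(f)+y+x|=|x_{2r+1}|\le\eta L^{-r}\le\tau_0.\qquad∎$$

We can now finish the proof of the proposition. Take $\beta$ from Lemma A.2, and let every $\mathcal A_l$ equal $\mathcal A'\cup\bigcup_{\pi\in\Pi}\mathcal A''_\pi$. This set has the stated size, because $\sqrt L\log L\le CL^{\alpha_r}$.

Apply Lemma A.1 to $u=v|_{W_0}$ to obtain $s$ and $\pi$. Take $y$ from Lemma A.2, and let $a$ be the command that Lemma A.1 gives for the first $s$ coordinates of $y$. Set $x_j=\mu_j(a-u)-y_j$ for $j<s$, and $x_j=0$ for $s\le j<r$. With the corresponding $f$, put $e=(a-u)+f$.

For $j<s$, we have $|\mu_j(e)|\le\tau_0\le\tau_j$. For $s\le j<r$, we have $|\mu_j(e)|\le C\tau_s+C\pi\le C\tau_j$.

On $[0,1]$, Lemma A.1 gives $|I^re|\le C\eta$. The same bound holds on $[1,D+1]$, because $|f|$ and $|\mu_{<r}(a-u)|$ are at most $C\eta$. For $D+1\le t\le L$,

$$|I^re(t)|\le\sum_{j<r}t^{r-1-j}|\mu_j(e)|\le C\eta.$$

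This proves (2). ∎

### A.6 Proof of the Upper Bounds in Theorems 5.6 and 5.7

We treat one coordinate at a time. For $r=1$, Lemma 3.2 with $4h\le E$ suffices. Let $r\ge2$, and extend the reference $u$ by zero. We will choose $\theta\in(0,1]$ in terms of $r$ and $E$, and $\eta$ in terms of $r$ and $\theta$.

*Blocks.* The map $t\mapsto\kappa_{r-1}(u;[t_0,t])$ is continuous, being the minimum of a jointly continuous function over the relative positions of the roots. It vanishes at $t_0$, and by Lemma 5.4 it eventually exceeds one. We can therefore cut $[0,\infty)$ into consecutive *blocks* $J$ with $\kappa_{r-1}(u;J)=\theta$. Since $\kappa_{r-1}(u;J)\le2|J|^r$, their lengths satisfy

$$(\theta/2)^{1/r}\le|J|\le\ell:=C\Lambda_r.$$

On each block, replace $u$ by a principal representation of degree $r$, and call the resulting control $v$. It takes the values $\pm1$ and has at most $r$ switches inside each block. The moments of order less than $r$ on each block are unchanged, so each block still has slack $\theta$. For the same reason, each block contributes to $I^r(v-u)$ only within that block. Lemma 5.3 gives

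$$|I^r(v-u)|\le C\theta\quad\text{on }[0,\infty).\tag{4}$$

*Stages.* Put $k_0=0$. Given $k_i$, let $J_i$ be the first block that starts at or after $k_i+1$, and put $k_{i+1}=\lceil\max J_i\rceil$. Then

$$J_i\subseteq[k_i+1,k_{i+1}],\qquad k_{i+1}-k_i\le2\ell+2.$$

Set $L=4\ell+4$, and take the sets $\mathcal A_l$ of Proposition 5.5.

Starting from $v$, we modify the control in stages $i=0,1,\dots$. Stage $i$ adds a correction $c_i$ supported in $J_i$, followed by a rounding term $e_i$ supported in $[k_i,k_{i+1}+1]$. We maintain

$$|\mu_j^{k_i}(e_i)|\le4^{-r}\theta L^{j-r+1}\quad(0\le j<r),\qquad |I^re_i|\le\theta\quad\text{on }[k_i,k_i+L].\tag{5}$$

When stage $i$ begins, the control still equals $v$ beyond time $k_i+1$, and in particular on $J_i$.

*Correction.* Put $c_0=0$. For $i\ge1$, we have $J_i\subseteq[k_{i-1},k_{i-1}+L]$. By (5) for $e_{i-1}$ and Lemma 5.2, the control on $J_i$ can be changed by some $c_i$ with

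$$\mu_{<r}(e_{i-1}+c_i)=0.$$

By Lemma 3.1, the new control on $J_i$ may be taken $\pm1$-valued with at most $r$ switches. Lemma 5.3 gives $|I^rc_i|\le C\theta$ on $[k_{i-1},k_{i-1}+L]$. Therefore

$$I^r(e_{i-1}+c_i)\ \text{ is supported in }[k_{i-1},k_{i+1}]\text{ and bounded by }C\theta.\tag{6}$$

*Rounding.* The interval $[k_i+1,k_{i+1}+1]$ consists of part of at most one block, then $J_i$, then an interval of length less than two. The lower bound on block lengths shows that the corrected control has at most $n_0=n_0(r,\theta)$ switches there.

Mark $k_i$, $k_{i+1}$, and every integer $k$ strictly between them for which this control is not almost everywhere constant on $[k,k+2]$. There are at most $2n_0+2$ marks. If $k<k'$ are consecutive marks with $k'>k+1$, then the control is a constant $\pm1$ on $[k+1,k'+1]$.

Apply Proposition 5.5 to the consecutive pairs of marks, from left to right. Its hypothesis holds for each pair $(k,k')$, because the preceding applications change nothing beyond time $k+1$. Let $e_i$ be the sum of the changes.

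Moving the center of the moments in (2) from $k$ to $k_i$ costs at most a factor $2^j$. So (5) holds if $\eta=c\theta/(n_0+1)$. This choice does not depend on $L$.

*The resulting path.* After stage $i$, every window $W_l$ with $l<k_{i+1}$ carries a command of $\mathcal A_l$, and it is not changed again. The final control is

$$a=v+\sum_{i\ge1}(e_{i-1}+c_i).$$

Each time lies in at most three of the supports in (6). Together with (4), this gives $|I^r(a-u)|\le C\theta$ on $[0,\infty)$. Extend $I^r(a-u)$ by zero to negative times. Since $|a-u|\le2$, Theorem 3.3 yields $|I^j(a-u)|\le C\theta^{j/r}$ for $1\le j\le r$. Choosing $\theta=\min\{1,cE^r\}$ gives $\operatorname{dist}(a,u)\le E$.

*Counting.* We have $L=O(\Lambda_r)$, and $\eta$ depends only on $r$ and $E$. Hence $|\mathcal A_l|=O(\Lambda_r^{\alpha_r})$ for every order. For several coordinates, use the product of their sets at each depth. This proves the upper bound on $B$.

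If no order equals two, the product does not depend on the depth, so the same bound holds for $N$. Otherwise all coordinates of order two share the schedule $\iota$, and at most $n+1=O(\log_2\log_2(4\Lambda_2))$ different products occur. Their union is a covering command set. For a single double integrator, the union has at most

$$|\mathcal G_h|+2n=2\log_2\log_2(4\Lambda_2)+O(1)$$

members. Combined with the lower bound on $B$ below, these counts give all the upper bounds of Theorem 5.7. ∎

### A.7 Proof of the Lower Bounds in Theorems 5.6 and 5.7

**Lemma A.3 (Extension).** *For $r\ge2$, there is $c_0=c_0(r)\in(0,1]$ with the following property. If $1\le T\le c_0\Lambda_r$, then every scalar control on $[0,T]$ bounded by $1-\varepsilon$ extends to a reference.*

*Proof.* On $[0,T]$ we have $|z^{(j)}|\le T^{r-j}$. For $A\ge1$, continue $z$ on $[T,T+AT]$ by the Hermite polynomial of degree at most $2r-1$ that joins its state to the zero state. Continue by zero afterward. By scaling, this polynomial satisfies

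$$|z^{(j)}|\le C\sum_{i<r}T^{r-i}(AT)^{i-j}\le C'A^{r-1-j}T^{r-j}\qquad(0\le j\le r).$$

Fix $A=A(r)$ so that the polynomial has $|z^{(r)}|\le\frac12\le1-\varepsilon$. Then all derivatives of orders $1,\dots,r$ are at most $CT^{r-1}$, which is at most $M$ for small $c_0$. Restrict to $[0,K]$. ∎

In the rest of this subsection, constants may also depend on $E$ and $R$.

*Orders $r\ge3$.* Let $s=\lfloor(r-1)/2\rfloor$ and $T=c_0\Lambda_r$. We may assume $T\ge2$, since otherwise $\Lambda_r$ is bounded. For $0<t_1<\dots<t_s<\frac12$, put

$$p=\prod_{i=1}^s(t-t_i),\qquad b=\operatorname{sgn}p.$$

By Lemma A.3, the control $(1-\varepsilon)b$ on $[0,T]$ extends to a reference. Let $a$ be a path within $E$ of this reference. Since $\varepsilon T^r\le1$, we have $|I^r(a-b)|\le E+1$ on $[0,T]$.

Take a smooth $0\le\chi\le1$ that equals one on $[0,T/2]$, vanishes near $T$, and satisfies $|\chi^{(j)}|\le CT^{-j}$ for $j\le r$. Integrate by parts $r$ times. There are no boundary terms, so for $j\le s$,

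$$\Big|\int_0^T\chi\,t^j(a-b)\Big|=\Big|\int_0^T(\chi t^j)^{(r)}\,I^r(a-b)\Big|\le CT^{s+1-r}=:\delta.\tag{7}$$

Since $|a|\le1$, we have $p(b-a)=|p||a-b|$. Expanding $p$ and using (7) gives

$$\int_0^T\chi|p||a-b|\le2^s\delta.$$

For $t\ge1$ and $j\le s$, we have $t^j\le2^sp(t)$. The part of the first integral in (7) over $[1,T]$ is thus at most $4^s\delta$ in absolute value. It follows that

$$\Big|\int_0^1t^j(a-b)\Big|\le(1+4^s)\delta\qquad(0\le j<s).\tag{8}$$

The map $(t_1,\dots,t_s)\mapsto\mu_{<s}(b|_{[0,1]})$ has Jacobian determinant $\pm2^s\prod_{i<l}(t_l-t_i)\ne0$. Its image therefore has positive volume, depending only on $s$. By (8), cubes of side $C\delta$ centered at the moment vectors of the root's commands cover this image. The root thus has at least $c\delta^{-s}\ge c'\Lambda_r^{\alpha_r}$ children.

For several chains, choose such references independently in all coordinates with $r_i\ge3$ and $c_0\Lambda_{r_i}\ge2$, and use the zero reference in the others. A single root command must satisfy (8) in all the chosen coordinates at once. Comparing volumes in the product of the moment spaces gives $B\ge c\prod_i\Lambda_{r_i}^{\alpha_{r_i}}$, since the omitted factors are bounded. This completes Theorem 5.6 and, as $N\ge B$, Theorem 5.7(i).

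*Order two.* Call $\int_0^1(1-a)$ the *deficit* of a scalar command $a$. Fix an integer $T_0>\max\{9E,2\sqrt E\}$. Let $T$ be an integer with

$$T_0\le T\le c_1\Lambda_2,\qquad c_1=\min\{c_0/2,\ 2\sqrt E\}.$$

Then $\rho=4E/T^2$ lies in $[\varepsilon,1]$. By Lemma A.3, the constant control $1-\rho$ on $[0,2T]$ extends to a reference.

Let $a$ be a path within $E$ of this reference, and put $w=1-a\ge0$. Then $|I^2w(t)-\rho t^2/2|\le E$ on $[0,2T]$, so

$$E\le I^2w(T)\le T\int_0^Tw\le I^2w(2T)\le9E.$$

Among the first $T$ commands of the path, one of largest deficit therefore has its deficit in $[E/T^2,\,9E/T]\subset(0,1)$.

Along the sequence $T_{i+1}=10T_i^2$, these intervals are disjoint. Since $10T_i=(10T_0)^{2^i}$, at least $\log_2\log_2(4\Lambda_2)-C$ terms of the sequence are at most $c_1\Lambda_2$. A covering command set thus contains this many commands of positive mean. The negated references force as many commands of negative mean. This proves the lower bound in Theorem 5.7(iii). Projecting onto a coordinate of order two proves the one in (ii). ∎

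### A.8 Proof of Corollary 5.8 (Coverage for All Time)

The negative statements follow from Theorems 5.6 and 5.7 with $\varepsilon=0$, $M=\infty$ and $K\to\infty$.

For the positive statements, use $\mathcal G_h$ in coordinates of order one. In coordinates of order two, use the sets of Proposition 5.5(ii) with $n=\infty$. Their sizes are bounded. Since $\eta$ in Appendix A.6 does not depend on $L$, they contain the sets used for every finite horizon.

For a given control, the sequences that stay within $E$ of it throughout their duration therefore form a finitely branching tree with nodes at every depth. König's lemma gives an infinite path. ∎

### A.9 Proof of Corollary 5.10 (Uneroded Optimality)

Every state coordinate is bounded by $K^{\bar r}$ on $[0,K]$, which gives the node count.

Let $u$ satisfy the tightened constraints, with aggregates $\Sigma_k^u$. Let $(a_0,\dots,a_{K-1})$ be a path of the unpruned tree within $E$ of $u$. Let $x_0$ be the root, and let $x_{k+1}$ be the node retained in the cell reached from $x_k$ under $a_k$. We show by induction that $x_k$ exists and that $\Sigma(x_k)\le\Sigma_k^u+2kL_0E$.

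Each replacement changes the state by at most $E/(3K^{\bar r})$. Under (1), its later effect on the state is at most $\sum_{j<\bar r}K^j/j!\le3K^{\bar r-1}$ times that amount. There are at most $K$ replacements. By linearity, the rollout of $a_k$ from $x_k$ is within $E$ of the unpruned path on $W_k$, and hence within $2E$ of the trajectory of $u$.

This rollout therefore satisfies $g_k\ge0$. By the assumptions on $\varrho_k$, its aggregate is at most $\Sigma_{k+1}^u+2(k+1)L_0E$. The node retained in its cell has no larger aggregate, which completes the induction. Taking the infimum over $u$ bounds the cost of the best node at depth $K$. ∎

### A.10 Proof of Proposition 5.11 (Polynomial Branching)

At each state, use the local entropy bound with $\delta=E/4$ to partition the admissible $M'$-smooth trajectories over one window into classes of diameter at most $E/2$. Subdivide each class according to the grid cell of side $\rho$ that contains the terminal jet. The terminal jet lies within $M'$ of the initial jet, so at most $(2M'/\rho+2)^{|R|}$ cells occur. Offer one command from each nonempty part.

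Suppose a node at depth $k$ is within $\rho$ of the reference, as the root is. Margin correction supplies a trajectory from this node that meets the reference at time $k+1$. The command chosen from the same part stays within $E/2+C_1\rho\le E$ of the reference, and it ends within $\rho$ of the reference. Induction on $k$ completes the proof. ∎
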